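\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\Smin}{S^{\min}}
\newcommand{\Smax}{S^{\max}}
\newcommand{\Umin}{U^{\min}}
\newcommand{\Umax}{U^{\max}}
\newcommand{\Dl}{\underline{D}}
\newcommand{\Du}{\overline{D}}
\newcommand{\ol}{\pi^{\mathrm{ol}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Performance Guarantee\\
for Online Modified Greedy Storage Operation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Storage devices linked by a power network can absorb the fluctuations of
renewable generation, but operating them optimally is a hard stochastic
control problem. Qin, Chow, Yang and Rajagopal showed that their Online
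Modified Greedy algorithm respects all storage limits and has a long-run
average cost within an explicit constant of the optimum. Their theorem
assumes bounded i.i.d.\ disturbances, convex costs with bounded slopes,
storages whose capacity exceeds their range of charging rates, and
algorithmic parameters in a prescribed range. Its proof passes through a
relaxed control problem and quotes the existence of an optimal stationary
policy for that problem. This paper proves the same theorem directly from the
definitions. The decision of the algorithm in one period is compared with the
decision of an arbitrary policy in any later period, and the resulting
inequality telescopes in both time indices. No relaxed problem, stationary
policy or quoted lemma is needed. Under the same assumptions, the argument
also divides the leakage term of the bound by four and gives a finite-horizon
bound against a clairvoyant operator. Two examples show that neither
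coefficient of the improved long-run bound can be lowered if ties may be
broken arbitrarily.
\end{abstract}

\section{Introduction}

A grid with much wind and solar generation has to correct imbalances that
cannot be predicted. Storage can carry a surplus to a later hour, and
transmission lines can carry it to another bus. An operator who uses both
faces a stochastic control problem with one continuous state per storage, and
dynamic programming quickly becomes impractical.

The Online Modified Greedy (OMG) algorithm of Qin, Chow, Yang and Rajagopal
\cite{QCYR} solves one deterministic program per period. It adds to the
current cost a linear term that depends on the storage levels, and it ignores
the storage capacities. The main theorem of \cite{QCYR} says that, for i.i.d.\
disturbances and suitable parameters, the capacities are respected anyway and
the average cost is within an explicit constant of the optimum. The storages
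may leak energy over time.

Guarantees of this kind have been proved along two routes. The first is
Lyapunov optimization with a stationary benchmark \cite{NeelyBook}, which was
applied to ideal storage in \cite{Urgaonkar}. One replaces the storage limits
by time-average constraints, shows that the relaxed problem has an optimal
randomized policy depending only on the current disturbance, and inserts that
policy into a conditional drift inequality. This is the route of \cite{QCYR},
of its companions \cite{OMG,Report}, and of the analysis of leaky batteries in
\cite{Wang}. The existence of the stationary policy is a theorem in its own
right, which these papers take from \cite{NeelyBook}.

The second route treats the state of the system as a Lagrange multiplier.
Huang and Neely \cite{HN} bound the drift of a queueing network by the dual
function of a static program. They compare that function with the optimal cost
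by way of a convexified program and Carath\'eodory's theorem. For online
resource allocation, Balseiro, Lu and Mirrokni \cite{BLM} need only weak
duality, which they combine with a martingale argument and a regret bound for
mirror descent; see also \cite{KQ}. These works treat other models, and their
states do not leak.

This paper gives a proof that needs neither a stationary benchmark nor a static
program. It rests on one observation. The present storage levels are
independent of the present disturbance and of all later ones. In expectation,
therefore, the present online program may as well be posed with a later
disturbance, and then the later action of \emph{any} policy is a feasible point
for it. The contributions are as follows. First, we prove the theorem of
\cite{QCYR}, with its assumptions and constants, from this observation and the
expansion of one square. Second, we shorten the feasibility argument to a
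single perturbation that covers every way of breaking ties. Finally, we note
that the same lines give a smaller constant and a finite-horizon bound.

Several ingredients are not new. The squared shifted storage level and the
idea behind feasibility come from \cite{QCYR,Urgaonkar,NeelyBook}. Once
averaged over the later period, our comparison is a form of weak duality, so it
is closest in substance to \cite{HN,BLM}. Holding the state fixed while
comparing with future actions is also a feature of Neely's lookahead analysis
\cite{Universal}. There the error grows with the length of the lookahead
window, whereas here the window can be infinite at no cost. What we add is the
direct comparison of two different periods and its use for leaky storage. We
know of no earlier proof of the theorem of \cite{QCYR} that avoids the
stationary policy.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:omg} recalls the
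algorithm and states the guarantees. Section~\ref{sec:ex} gives two examples,
and Section~\ref{sec:con} concludes. The whole proof of the theorem is
Appendix~\ref{app:main}.

\section{Problem Formulation}\label{sec:form}

We use the model of \cite{QCYR}. The network has buses $i=1,\dots,n$. In period
$t$, bus $i$ has the following components.
\begin{itemize}
\item A random net supply $\delta_i(t)$ and a random price parameter $p_i(t)$.
The vector $\omega(t)=(\delta(t),p(t))$ is called the disturbance.
\item A storage with level $s_i(t)$, charge $u_i(t)$ and efficiency
$\la_i\in(0,1]$. The initial level $s_i(1)\in[\Smin_i,\Smax_i]$ is given.
\item A controllable injection $r_i(t)\in\mathbb{R}$ with a real-valued cost
$g_i(r_i(t);p_i(t))$, convex in $r_i(t)$.
\end{itemize}
With phase angles $\theta$ and line flows $f$, the action $(u,r,\theta,f)$
taken in a period must satisfy, for all $i$ and $j$,
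\begin{subequations}\label{eq:one}
\begin{gather}
\Umin_i\le u_i\le\Umax_i,\qquad
\delta_i+r_i=u_i+\textstyle\sum_j f_{ij},\\
f_{ij}=B_{ij}(\theta_i-\theta_j),\qquad |f_{ij}|\le F^{\max}_{ij}.
\end{gather}
\end{subequations}
Different periods are linked only by
\begin{equation}\label{eq:link}
s_i(t+1)=\la_i s_i(t)+u_i(t)\in[\Smin_i,\Smax_i].
\end{equation}

\begin{assumption}[Storage Feasibility]\label{as:feas}
For each $i$, $\la_i\Smax_i+\Umin_i\le\Smax_i$ and
$\la_i\Smin_i+\Umax_i\ge\Smin_i$.
\end{assumption}

A policy $\pi$ is \emph{admissible} if it satisfies \eqref{eq:one} and
\eqref{eq:link} in every period, and its action in period $t$ depends only on
$\omega(1),\dots,\omega(t)$ and on randomization independent of the
disturbances. Write $c(t)=\sum_i g_i(r_i(t);p_i(t))$ for the stage cost and put
\[
J_T(\pi)=\frac1T\sum_{t=1}^T\E\,c(t),\qquad
J(\pi)=\limsup_{T\to\infty}J_T(\pi).
\]
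The optimal cost $J^\star$ is the infimum of $J(\pi)$ over admissible policies.
As these definitions presuppose, costs and policies are measurable and stage
costs have finite expectations.\footnote{In \cite{QCYR} the average cost is
written as a limit. Our proof bounds the upper limit for OMG in terms of the
lower limit for any other policy, so the choice of convention does not matter.}

\section{Online Modified Greedy Algorithm}\label{sec:omg}

\subsection{Algorithm}

\noindent{\bf Input Data.}
Consider the cost at bus $i$ as a function of the charge,
\[
\phi_i(u_i)=g_i\big(u_i-\delta_i+\textstyle\sum_j f_{ij};\,p_i\big).
\]
The algorithm is given numbers $\Dl_i\le\Du_i$ that bound the subgradients of
$\phi_i$ on $[\Umin_i,\Umax_i]$, for all possible disturbances and all flows
within the line limits. A chord slope of a convex function lies between
subgradients at the two ends, so
\begin{equation}\label{eq:slope}
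\Dl_i\le\frac{\phi_i(b)-\phi_i(a)}{b-a}\le\Du_i
\end{equation}
whenever $\Umin_i\le a<b\le\Umax_i$.

\smallskip
\noindent{\bf Offline Phase.}
Each bus picks a weight $W_i$ and a shift $\Gamma_i$ with
\begin{equation}\label{eq:par}
0<W_i\le W_i^{\max},\qquad \Gamma_i^{\min}\le\Gamma_i\le\Gamma_i^{\max},
\end{equation}
where
\begin{align*}
\Gamma_i^{\min}&=(-W_i\Dl_i+\Umax_i-\Smax_i)/\la_i,\\
\Gamma_i^{\max}&=(-W_i\Du_i+\Umin_i-\Smin_i)/\la_i,\\
W_i^{\max}&=\frac{(\Smax_i-\Smin_i)-(\Umax_i-\Umin_i)}{\Du_i-\Dl_i},
\end{align*}
and $W_i^{\max}=\infty$ if $\Du_i=\Dl_i$. The condition $W_i\le W_i^{\max}$
ensures that $\Gamma_i^{\min}\le\Gamma_i^{\max}$.

\smallskip
\noindent{\bf Online Phase.}
Let $x(t)=s(t)+\Gamma$ be the vector of shifted levels, and write
$\ip{x}{u}=\sum_i\la_i x_iu_i/W_i$. In period $t$, OMG takes any action that
solves
\begin{equation}\label{eq:omg}
\text{minimize}\ \ \sum_i g_i(r_i;p_i)+\ip{x}{u}
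\quad\text{subject to \eqref{eq:one}},
\end{equation}
with $x=x(t)$ and $(\delta,p)=\omega(t)$. Ties may be broken by any measurable
rule that does not look at future disturbances. We denote the resulting policy
by $\ol$ and the optimal value of \eqref{eq:omg} by
$\Phi(x,\omega)$.\footnote{The pair $(u,f)$ ranges over a fixed nonempty
compact set and determines $r$, and the objective is continuous in $(u,f)$. So
the minimum is attained. It equals the infimum over a countable dense subset,
so $\Phi$ is measurable.}

\subsection{Performance Guarantees}

\begin{assumption}\label{as:main}
As in \cite{QCYR}, the horizon is infinite, the disturbances $\omega(t)$ are
i.i.d.\ with compact support, and $\Umax_i-\Umin_i<\Smax_i-\Smin_i$ for each
$i$.
\end{assumption}

The last condition serves only to make $W_i^{\max}$ positive. The coordinates
of $\omega(t)$ may be correlated in any way. The following is Theorem~1 of
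\cite{QCYR}; we prove it in Appendix~\ref{app:main}.

\begin{theorem}[Performance]\label{thm:main}
Under Assumptions~\ref{as:feas} and~\ref{as:main}, and for any parameters
satisfying \eqref{eq:par}, OMG is admissible and
\begin{equation}\label{eq:main}
J^\star\le J(\ol)\le J^\star+\sum_{i=1}^n M_i/W_i,
\end{equation}
where $M_i=M_i^u+\la_i(1-\la_i)M_i^s$ and
\begin{align*}
M_i^u&=\tfrac12\max_{U\in\{\Umin_i,\Umax_i\}}\big(U+(1-\la_i)\Gamma_i\big)^2,\\
M_i^s&=\max_{S\in\{\Smin_i,\Smax_i\}}(S+\Gamma_i)^2.
\end{align*}
\end{theorem}

\begin{remark}[Comparison of the Proofs]
For the cost bound, \cite{QCYR} forms a relaxed problem, invokes an optimal
stationary policy for it (Lemma~4 there, quoted from \cite{NeelyBook}), and
carries that policy through a chain of conditional drift inequalities. The
dual route would replace the stationary policy by a dual function, a duality
bound and a conditioning step. In Appendix~\ref{app:main}, the single line
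\eqref{eq:swap} does this job. The rest of the cost bound is algebra that holds
on every sample path, followed by averaging. For feasibility, \cite{QCYR} uses
a threshold lemma (Lemma~5 there, whose proof is referred to \cite{OMG}) and
then checks both storage limits in each of three cases. We perturb the chosen
action once.
\end{remark}

\begin{remark}[Use of Independence]
The i.i.d.\ assumption enters the proof only through the fact that
$(x(t),\omega(t))$ and $(x(t),\omega(\tau))$ have the same law for
$\tau\ge t$. This is also true of exchangeable disturbances, so
Theorem~\ref{thm:main} holds for them too.
\end{remark}

The proof discards one nonpositive term and never uses the causality of the
competing policy. These two facts give the following corollary, proved in
Appendix~\ref{app:cor}.

\begin{corollary}[Smaller Constant and Finite Horizon]\label{cor}
Keep the hypotheses of Theorem~\ref{thm:main}, and let
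$\widehat M_i=M_i^u+\frac14\la_i(1-\la_i)M_i^s$.
\begin{enumerate}
\item The bound \eqref{eq:main} holds with $\widehat M_i$ in place of $M_i$.
\item Let $T\ge1$, and let $\pi$ be any rule that sees
$\omega(1),\dots,\omega(T)$ in advance and satisfies \eqref{eq:one} and
\eqref{eq:link} for $t\le T$. Then
\[
J_T(\ol)\le J_T(\pi)+\sum_{i=1}^n\frac1{W_i}
\Big(\widehat M_i+\frac{5M_i^s}{2T}\Big).
\]
\end{enumerate}
\end{corollary}

A finite-horizon correction of order $1/T$ is mentioned in \cite{QCYR}, and
clairvoyant benchmarks appear for other models in \cite{Wang,BLM}.

\section{Examples}\label{sec:ex}

The two examples below show that the coefficients $1$ and $\frac14$ in
$\widehat M_i$ cannot be lowered. Each has a single bus with $\delta\equiv0$,
so that $r=u$. In each, $W=W^{\max}=1$ and
$\Gamma=\Gamma^{\min}=\Gamma^{\max}=0$. Both rely on unfavorable tie-breaking,
which the results above allow.

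\subsection{Ideal Storage}

Take $\la=1$, $\Smax=-\Smin=\frac32$, $\Umax=-\Umin=1$, $g(r)=|r|/2$ and
$\Du=-\Dl=\frac12$, and start at $s(1)=\frac12$. The online objective is
$su+|u|/2$. Its minimizers form $[-1,0]$ at $s=\frac12$ and $[0,1]$ at
$s=-\frac12$. So OMG may alternate between these two levels and pay $\frac12$
per period, while staying idle gives $J^\star=0$. The gap equals $M^u/W$.

\subsection{Leaky Storage}

Take $0<\la<1$, $\Smax=-\Smin=1$, $\Umax=-\Umin=1-\la$, $g(r)=\la r/2$ and
$\Du=-\Dl=\la$, and start at $s(1)=-\frac12$. At this level the online
objective vanishes identically. So OMG may remain there by choosing
$u=-(1-\la)/2$, at a cost of $-\la(1-\la)/4$ per period. Always choosing
$u=\Umin$ is admissible and gives $J^\star=-\la(1-\la)/2$. Since $M^s=1$, the
gap equals $\frac14\la(1-\la)M^s/W$. The other term, $M^u=(1-\la)^2/2$, is
negligible in comparison as $\la\to1$.

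\section{Conclusion and Future Directions}\label{sec:con}

Under i.i.d.\ disturbances, the guarantee for OMG follows from comparing its
present decision with the later decisions of any other policy. The comparison
does not use the form of the network constraints, only the fact that they are
the same in each period. Two questions remain. (i) For Markov disturbances,
which are treated in \cite{Report}, the equality in law behind the comparison
fails. It would be useful to know whether an approximate version gives an
equally short proof. (ii) Our examples exploit ties, and we have not determined
the best constants for a well-chosen tie-breaking rule.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, feasibility]
Only the storage limits need checking, and we use induction on $t$. Fix a bus
and a period, drop their indices, and suppose that $\Smin\le s\le\Smax$. Add
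the same $\epsilon$ to the chosen $u$ and $r$, keeping $u+\epsilon$ in
$[\Umin,\Umax]$. This preserves \eqref{eq:one}. By \eqref{eq:slope}, it changes
the objective of \eqref{eq:omg} by $\epsilon(\la x/W+d)$ for some
$d\in[\Dl,\Du]$.

If $\la s+u>\Smax$, then $u>\Umin$ by Assumption~\ref{as:feas}, and
\[
\la x>\Smax-\Umax+\la\Gamma^{\min}=-W\Dl,
\]
so a small $\epsilon<0$ lowers the objective. If $\la s+u<\Smin$, then likewise
$u<\Umax$ and
\[
\la x<\Smin-\Umin+\la\Gamma^{\max}=-W\Du,
\]
so a small $\epsilon>0$ lowers it. Either case contradicts optimality. Hence
OMG is admissible, and $J^\star\le J(\ol)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, performance]
Run OMG and any admissible policy $\pi$ on the same disturbances. Let $c,u,x$
be the stage cost, charges and shifted levels of OMG, and let $c',u',y$ be
those of $\pi$. Both respect the storage limits, so $x_i^2$ and $y_i^2$ never
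exceed $M_i^s$.

\smallskip
\noindent{\bf Step 1: compare two periods.}
Let $\tau\ge t$. Since $x(t)$ is fixed before $\omega(t)$ is drawn, the pairs
$(x(t),\omega(t))$ and $(x(t),\omega(\tau))$ have the same law. Therefore
\begin{equation}\label{eq:swap}
\E\,\Phi(x(t),\omega(t))=\E\,\Phi(x(t),\omega(\tau)).
\end{equation}
The minimum on the left is attained by OMG in period $t$. The action of $\pi$
in period $\tau$ is a feasible point for the minimum on the right. Thus
\begin{equation}\label{eq:cmp}
\E\,c(t)-\E\,c'(\tau)\le\E\,\ip{x(t)}{u'(\tau)-u(t)}.
\end{equation}

\smallskip
\noindent{\bf Step 2: expand one square.}
Fix a bus, drop its index, and put $v=u(t)+(1-\la)\Gamma$. In the shifted
levels, the dynamics read
\begin{align*}
v&=x(t+1)-\la x(t),\\
u'(\tau)+(1-\la)\Gamma&=y(\tau+1)-\la y(\tau).
\end{align*}
Subtract the first equation from the second, multiply by $\la x(t)$, and use
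$-2\la x(t)v=v^2+\la^2x(t)^2-x(t+1)^2$. This gives
\begin{align}
&\la x(t)\big(u'(\tau)-u(t)\big)\nonumber\\
&\ =\tfrac12v^2+\la(1-\la)x(t)y(\tau)-\tfrac12(1-\la^2)x(t)^2\label{eq:bdd}\\
&\quad+\la x(t)\big[y(\tau+1)-y(\tau)\big]
+\tfrac12\big[x(t)^2-x(t+1)^2\big].\label{eq:tel}
\end{align}
Line \eqref{eq:bdd} is at most $M^u+\la(1-\la)M^s=M$. In line \eqref{eq:tel},
the first term telescopes in $\tau$ and the second telescopes in $t$. Their
sums over consecutive periods are at most $2M^s$ and $M^s/2$, respectively.

\smallskip
\noindent{\bf Step 3: average.}
Divide the identity of Step~2 by $W_i$, sum over the buses, and insert the
result in \eqref{eq:cmp}. Averaging over $1\le t\le T$ and $T<\tau\le T+N$
yields
\begin{align}
J_T(\ol)\le{}&\frac1N\sum_{\tau=T+1}^{T+N}\E\,c'(\tau)\nonumber\\
&+\sum_{i=1}^n\frac1{W_i}\Big(M_i+\frac{2M_i^s}{N}+\frac{M_i^s}{2T}\Big).
\label{eq:fin}
\end{align}
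Omitting the first $T$ periods does not affect a long-run average, so the first
term on the right has lower limit $\liminf_N J_N(\pi)\le J(\pi)$ as
$N\to\infty$. Let $N\to\infty$, then $T\to\infty$, and take the infimum over
$\pi$ to obtain \eqref{eq:main}.
\end{IEEEproof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

\begin{IEEEproof}
Since $\frac12(1-\la^2)\ge\la(1-\la)$ and $xy-x^2\le y^2/4$, line
\eqref{eq:bdd} is at most $\widehat M$. So \eqref{eq:fin} holds with
$\widehat M_i$ in place of $M_i$, which proves the first claim.

For the second claim, run the $T$-period rule $\pi$ during periods
$T+1,\dots,2T$, starting from its usual initial levels and giving it
$\omega(T+1),\dots,\omega(2T)$ as input. Its expected average cost is still
$J_T(\pi)$. The derivation of \eqref{eq:fin} with $N=T$ uses only that the
competitor satisfies \eqref{eq:one} and \eqref{eq:link} in these periods. It
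therefore applies, again with $\widehat M_i$, and gives the stated bound.
\end{IEEEproof}

\end{document}
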